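\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{A short analysis of stochastic proximal splitting\\ for composite minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic splitting proximal gradient algorithm samples both the smooth and the nonsmooth term of a composite objective. Patrascu and Irofti derived its convergence rates from a theorem made of two recurrences, one for general regularizers and one for linearly regular constraints. We prove both, with the same constants and stepsizes, from a single observation: the bound given by firm nonexpansiveness of the proximal map is affine in the search direction. It therefore splits exactly into a gradient part, a noise part and a projection part, and the two recurrences correspond to two choices of weights. No function values enter the proof. We also recover the convergence rates, correcting one exponent.
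\end{abstract}

\section{Introduction}

This note concerns the stochastic composite problem
\begin{equation}\label{problem}
\min_{x\in\rset^n}\; F(x):=f(x)+h(x),\qquad f(x)=\E[f(x;\xi)],\quad h(x)=\E[h(x;\xi)],
\end{equation}
in which each $f(\cdot;\xi)$ is smooth and each $h(\cdot;\xi)$ is proper, convex and lower semicontinuous. When $h$ gathers many penalties or constraints, its proximal map is expensive, although that of a single component may be cheap. It is then natural to take proximal gradient steps on one sampled pair of components at a time. For strongly convex $f$, the main theorem of Patrascu and Irofti \cite[Section 3]{PI}, restated below as Theorem~\ref{th_main}, bounds the progress of such a step and leads to an $\mathcal{O}(1/k)$ rate.

\medskip
\noindent\textbf{Contributions}. $(i)$ We obtain both parts of this theorem from one inequality, \eqref{key}, by writing its argument as a convex combination in two ways. This replaces the two technical lemmas of \cite{PI} and explains the constants. $(ii)$ We deduce the rates by elementary induction, with a better threshold for stepsizes of order $1/k$ and a correction to one stated exponent.

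\subsection{Previous work}

Almost sure convergence of the scheme was studied in \cite{BH,SBH}, using a zero-mean selection of sampled subgradients at the solution. The nonasymptotic proof in \cite{PI} works with function values. A first lemma bounds the new error in terms of $F(x^{k+1};\xi_k)$. Since $x^{k+1}$ depends on $\xi_k$, this quantity is biased, and a second lemma is needed to bound it from below. That lemma has a separate proof for each recurrence, the constrained one passing through a Moreau envelope. The minibatch analysis in \cite{PPI} follows the same route. Necoara \cite{Nec} also uses function values, under a second moment condition on subgradients over the whole domain.

Shorter arguments exist for related statements. For stochastic gradient descent, it is standard to separate the sampled gradient into its value at the optimum and a cocoercive remainder \cite{MB,NSW}. For stochastic proximal point methods, one writes the optimum as the proximal image of a shifted point \cite{Def,KJ,RSD}. We use both ideas. The closest work is that of Madariaga \cite[(3.7)--(3.9)]{Mad}, who applies the shift and plain nonexpansiveness to the present algorithm to show that its iterates are bounded. Inserting cocoercivity of the components and strong convexity into that computation gives the first recurrence. Our proof of that half is a rearrangement of this argument, and we claim no novelty for it on its own.

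Plain nonexpansiveness does not reach the second recurrence, because it records no progress towards feasibility. The only proof of that recurrence known to us is the original one. What we add is the affine splitting, which makes it the same computation as the first. The use of linear regularity comes from the random projection literature \cite{Ned,WB}, and our last step, the optimality condition tested at the projection of the iterate, is as in \cite{PI}.

\medskip
\noindent\textbf{Notations}. The norm is Euclidean. For a closed convex set $X$, the symbols $\pi_X$, $\dist_X$ and $\mathbb{I}_X$ stand for its projection, distance function and indicator (zero on $X$, infinite elsewhere). We put $F(\cdot;\xi)=f(\cdot;\xi)+h(\cdot;\xi)$, so that $\partial F(x;\xi)=\nabla f(x;\xi)+\partial h(x;\xi)$.

\subsection{Preliminaries}

Let $x^*$ be a solution of \eqref{problem}. As in \cite{PI}, all sampled maps are taken to be measurable, and $\E[\nabla f(x;\xi)]=\nabla f(x)$.

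\begin{assumption}\label{assump}
$(i)$ Every $\nabla f(\cdot;\xi)$ is $L_f$-Lipschitz, and $f$ is $\sigma_f$-strongly convex with $\sigma_f>0$.

\noindent $(ii)$ Every $f(\cdot;\xi)$ is convex.

\noindent $(iii)$ There are $g_F(x^*;\xi)\in\partial F(x^*;\xi)$ with $\E[g_F(x^*;\xi)]=0$ and $\E\norm{g_F(x^*;\xi)}^2<\infty$.
\end{assumption}

\begin{remark}
Conditions $(i)$ and $(iii)$ are part of the standing assumption of \cite{PI}. Condition $(ii)$ is not listed there, but it is invoked explicitly in the proof, and the theorem fails without it. Indeed, let $n=1$, $h(\cdot;\xi)=0$ and $f(x;\xi)=\xi x^2/2$, with $\xi$ uniform on $\{-1,2\}$. Then $L_f=2$, $\sigma_f=\frac12$ and $g_F(x^*;\xi)=0$. A step of size $\mu=\frac14$ multiplies the mean squared error by $\frac{29}{32}$, which exceeds $1-\sigma_f\mu=\frac78$.
\end{remark}

Closed convex sets $X_\xi$ with intersection $X\neq\emptyset$ are \emph{linearly regular} with constant $\kappa>0$ if
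\begin{equation}\label{linreg}
\E[\dist_{X_\xi}^2(x)]\ge\kappa\dist_X^2(x)\qquad\forall x\in\rset^n.
\end{equation}
For such sets, the choice $h(\cdot;\xi)=\mathbb{I}_{X_\xi}$ gives $h=\mathbb{I}_X$, so $x^*$ minimizes $f$ over $X$.

For $\mu>0$, the point $z=\prox_{h,\mu}(y;\xi)$ is the minimizer of $h(\cdot;\xi)+\frac1{2\mu}\norm{\cdot-y}^2$. It is characterized by $y-z\in\mu\,\partial h(z;\xi)$. This map is firmly nonexpansive: if it sends $y$ to $z$ and $y'$ to $z'$, then
\begin{equation}\label{firm}
\norm{z-z'}^2\le\norm{y-y'}^2-\norm{(y-y')-(z-z')}^2.
\end{equation}
Indeed, the right side minus the left equals $2\langle (y-z)-(y'-z'),z-z'\rangle$, which is nonnegative because $\partial h(\cdot;\xi)$ is monotone.

\section{Stochastic Splitting Proximal Gradient Algorithm}

Fix $x^0\in\rset^n$ and positive stepsizes $\{\mu_k\}_{k\ge0}$.

\medskip
\noindent\textbf{Algorithm SSPG}: for $k=0,1,\dots$

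\noindent 1. Draw a copy $\xi_k$ of $\xi$, independently of the past.

\noindent 2. Set
\[
y^k=x^k-\mu_k\nabla f(x^k;\xi_k),\qquad x^{k+1}=\prox_{h,\mu_k}(y^k;\xi_k).
\]

\noindent If $h(\cdot;\xi)=\mathbb{I}_{X_\xi}$, the proximal step is the projection onto $X_{\xi_k}$. In particular, $x^{k+1}\in X_{\xi_k}$.

\section{Iteration complexity in expectation}

Besides \eqref{firm}, we need only the familiar contraction property of a gradient step.

\begin{lemma}\label{lemma_grad}
Let Assumption~\ref{assump}$(i)$--$(ii)$ hold. For $x\in\rset^n$, put $e=x-x^*$ and $D=\nabla f(x;\xi)-\nabla f(x^*;\xi)$. If $0<\nu\le1/L_f$, then
\[
\E\norm{e-\nu D}^2\le(1-\sigma_f\nu)\norm{e}^2.
\]
\end{lemma}
\begin{proof}
The gradient of a smooth convex function is cocoercive, that is, $\norm{D}^2\le L_f\langle D,e\rangle$ (see \cite[Theorem 2.1.5]{Nes} or the Appendix). Hence $\norm{e-\nu D}^2\le\norm{e}^2-\nu\langle D,e\rangle$. Strong convexity of $f$ gives $\E\langle D,e\rangle\ge\sigma_f\norm{e}^2$.
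\end{proof}

Write $r_k=\E\norm{x^k-x^*}^2$.

\begin{theorem}[Patrascu and Irofti \cite{PI}]\label{th_main}
Let Assumption~\ref{assump} hold and let $\mu_k\le\frac1{2L_f}$ for all $k\ge0$.
\begin{itemize}
\item[$(i)$] With $\Sigma=2\,\E\norm{g_F(x^*;\xi)}^2$, the SSPG iterates satisfy
\[
r_{k+1}\le(1-\sigma_f\mu_k)\,r_k+\mu_k^2\Sigma .
\]
\item[$(ii)$] If $h(\cdot;\xi)=\mathbb{I}_{X_\xi}$ and \eqref{linreg} holds, then, with $\Sigma'=4\,\E\norm{\nabla f(x^*;\xi)}^2+\frac8\kappa\norm{\nabla f(x^*)}^2$,
\[
r_{k+1}\le(1-\sigma_f\mu_k)\,r_k+\mu_k^2\Sigma'-\frac\kappa8\,\E[\dist_X^2(x^k)].
\]
\end{itemize}
\end{theorem}

\begin{proof}
Condition on $x=x^k$, and write $\mu,\xi,x^+$ for $\mu_k,\xi_k,x^{k+1}$. Let $e$ and $D$ be as in Lemma~\ref{lemma_grad}, put $s=x-x^+$, and take any $g\in\partial F(x^*;\xi)$. The sampled proximal map sends
\[
x-\mu\nabla f(x;\xi)\ \mapsto\ x^+,\qquad x^*+\mu\big(g-\nabla f(x^*;\xi)\big)\ \mapsto\ x^*.
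\]
The inputs differ by $e-\mu(D+g)$ and the outputs by $e-s$, so \eqref{firm} reads
\begin{equation}\label{key}
\norm{x^+-x^*}^2\le\Phi(D+g),\qquad\text{where}\quad\Phi(w):=\norm{e-\mu w}^2-\norm{s-\mu w}^2 .
\end{equation}
Here $e$ and $s$ are held fixed as $w$ varies. The terms $\mu^2\norm{w}^2$ cancel, so \emph{$\Phi$ is affine}.

\smallskip
$(i)$ Take $g=g_F(x^*;\xi)$. Then
\[
\Phi(D+g)=\tfrac12\Phi(2D)+\tfrac12\Phi(2g)\le\tfrac12\norm{e-2\mu D}^2+\tfrac12\norm{e-2\mu g}^2 .
\]
By Lemma~\ref{lemma_grad} and $\E[g]=0$, the right side has mean at most $(1-\sigma_f\mu)\norm{e}^2+2\mu^2\E\norm{g}^2$.

\smallskip
$(ii)$ We may suppose $\Sigma'<\infty$. Take $g=\nabla f(x^*;\xi)$, which is allowed since $x^*\in X_\xi$. Then
\begin{align*}
\Phi(D+g)&=\tfrac12\Phi(2D)+\tfrac14\Phi(4g)+\tfrac14\Phi(0)\\
&\le\tfrac12\norm{e-2\mu D}^2+\tfrac14\norm{e-4\mu g}^2+\tfrac14\big(\norm{e}^2-\dist_{X_\xi}^2(x)\big),
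\end{align*}
because $x^+\in X_\xi$ implies $\norm{s}\ge\dist_{X_\xi}(x)$. By Lemma~\ref{lemma_grad} and \eqref{linreg}, the right side has mean at most
\[
(1-\sigma_f\mu)\norm{e}^2+4\mu^2\E\norm{g}^2-2\mu\langle\nabla f(x^*),e\rangle-\tfrac\kappa4\dist_X^2(x).
\]
Optimality of $x^*$ gives $\langle\nabla f(x^*),\pi_X(x)-x^*\rangle\ge0$, and therefore
\[
-2\mu\langle\nabla f(x^*),e\rangle\le2\mu\langle\nabla f(x^*),\pi_X(x)-x\rangle\le\tfrac{8\mu^2}{\kappa}\norm{\nabla f(x^*)}^2+\tfrac\kappa8\dist_X^2(x).
\]
Averaging over $x^k$ completes both parts.
\end{proof}

\begin{remark}
The three pieces in $(ii)$ correspond to a gradient step with no noise at the optimum, a pure noise step and a pure projection. A piece of weight $t$ is run with stepsize $\mu/t$. This accounts for the restriction $2\mu\le1/L_f$ and for the factors $2$ and $4$ in $\Sigma$ and $\Sigma'$. Note also that part $(ii)$ did not use Assumption~\ref{assump}$(iii)$.
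\end{remark}

We now turn to the convergence rates.

\begin{corollary}\label{cor}
Statements $(i)$--$(iii)$ hold under Assumption~\ref{assump}; statement $(iv)$ does not need it.

\smallskip
\noindent $(i)$ If $\mu_k=\mu_0/k^\gamma$ for $k\ge1$, with $\mu_0>0$ and $\gamma\in(0,1)$, then $r_k=\mathcal{O}(k^{-\gamma})$.

\smallskip
\noindent $(ii)$ If $\mu_k=\mu_0/k$ for $k\ge1$, with $\mu_0>0$, then
\[
r_k=\begin{cases}
\mathcal{O}(1/k)&\text{if }2\mu_0\sigma_f>1,\\
\mathcal{O}((\ln k)/k)&\text{if }2\mu_0\sigma_f=1,\\
\mathcal{O}(k^{-2\mu_0\sigma_f})&\text{if }2\mu_0\sigma_f<1.
\end{cases}
\]

\noindent $(iii)$ If $\mu_k=\mu\le\frac1{2L_f}$, then $r_k\le(1-\sigma_f\mu)^kr_0+\mu\Sigma/\sigma_f$.

\smallskip
\noindent $(iv)$ If $f(\cdot;\xi)=0$, $h(\cdot;\xi)=\mathbb{I}_{X_\xi}$ and \eqref{linreg} holds, then $\E[\dist_X^2(x^k)]\le(1-\kappa)^k\dist_X^2(x^0)$.
\end{corollary}
\begin{proof}
Statements $(i)$ and $(ii)$ are proved in the Appendix. For $(iii)$, iterate Theorem~\ref{th_main}$(i)$ and sum the geometric series. For $(iv)$, we may assume $X\ne\rset^n$, so that $\kappa\le1$. Inequality \eqref{key} relies only on \eqref{firm}, so it applies with $x^*=\pi_X(x)$ and $D=g=0$. It gives
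\[
\dist_X^2(x^+)\le\Phi(0)\le\dist_X^2(x)-\dist_{X_\xi}^2(x).
\]
Take expectations, use \eqref{linreg} and iterate.
\end{proof}

\begin{remark}
Statement $(iv)$ is the usual rate of random projections; the factor in \cite{PI} is $1-\kappa/8$. For $(ii)$, the arXiv text of \cite{PI} places the threshold at $\mu_0\sigma_f=\exp(1)-1$ and states the exponent $2\ln(1+\mu_0\sigma_f)$ below it. Since $\ln(1+t)<t$ for $t>0$, Corollary~\ref{cor} implies all of those rates except where that exponent exceeds $1$.

In that range the stated rate is false. Let $n=1$, $h(\cdot;\xi)=0$ and $f(x;\xi)=(x-\xi)^2/2$, with $\xi$ uniform on $\{-1,1\}$. Whatever the positive stepsizes,
\[
r_{k+1}=(1-\mu_k)^2r_k+\mu_k^2\ge\frac{r_k}{1+r_k}.
\]
Thus $1/r_{k+1}\le1/r_k+1$ for $k\ge1$, and $r_k$ cannot decay faster than $1/k$.
\end{remark}

\section{Conclusion}

Both recurrences for SSPG follow from one application of firm nonexpansiveness. Keeping the negative square in that inequality makes the bound affine in the direction, so that contraction, noise and feasibility can be estimated separately. The weights $(\frac12,\frac12)$ give the general recurrence and the weights $(\frac12,\frac14,\frac14)$ give the constrained one.

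\begin{thebibliography}{99}

\bibitem{BH} P. Bianchi and W. Hachem. Dynamical behavior of a stochastic forward-backward algorithm using random monotone operators. \emph{J. Optim. Theory Appl.}, 171:90--120, 2016.

\bibitem{Chu} K. L. Chung. On a stochastic approximation method. \emph{Ann. Math. Statist.}, 25:463--483, 1954.

\bibitem{Def} A. Defazio. A simple practical accelerated method for finite sums. In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem{KJ} A. Khaled and C. Jin. Faster federated optimization under second-order similarity. In \emph{International Conference on Learning Representations}, 2023.

\bibitem{Mad} J. I. Madariaga. Convergence of the iterates of the stochastic proximal gradient method. arXiv:2604.13388, 2026.

\bibitem{MB} E. Moulines and F. Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In \emph{Advances in Neural Information Processing Systems 24}, 2011.

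\bibitem{Nec} I. Necoara. General convergence analysis of stochastic first order methods for composite optimization. arXiv:2003.01666, 2020.

\bibitem{Ned} A. Nedi\'c. Random algorithms for convex minimization problems. \emph{Math. Program.}, 129:225--253, 2011.

\bibitem{NSW} D. Needell, N. Srebro and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. \emph{Math. Program.}, 155:549--573, 2016.

\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{PI} A. Patrascu and P. Irofti. Stochastic proximal splitting algorithm for composite minimization. \emph{Optim. Lett.}, 15:2255--2273, 2021. arXiv:1912.02039.

\bibitem{PPI} A. Patrascu, C. Paduraru and P. Irofti. Stochastic proximal gradient algorithm with minibatches. Application to large scale learning models. arXiv:2003.13332, 2020.

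\bibitem{RSD} P. Richt\'arik, A. Sadiev and Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941, 2024.

\bibitem{SBH} A. Salim, P. Bianchi and W. Hachem. Snake: a stochastic proximal gradient algorithm for regularized problems over large graphs. \emph{IEEE Trans. Automat. Control}, 64:1832--1847, 2019.

\bibitem{WB} M. Wang and D. P. Bertsekas. Stochastic first-order methods with random constraint projection. \emph{SIAM J. Optim.}, 26:681--717, 2016.

\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Corollary~\ref{cor}$(i)$--$(ii)$]
The first stepsizes may exceed $1/(2L_f)$. In the proof of Theorem~\ref{th_main}$(i)$ we therefore replace Lemma~\ref{lemma_grad} by
\[
\E\norm{e-\nu D}^2\le(1-2\sigma_f\nu+L_f^2\nu^2)\norm{e}^2,
\]
which follows for every $\nu>0$ by expanding the square and using Assumption~\ref{assump}$(i)$. This gives, for all $k$,
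\begin{equation}\label{anystep}
r_{k+1}\le(1-2\sigma_f\mu_k+2L_f^2\mu_k^2)\,r_k+\mu_k^2\Sigma
\end{equation}
(compare \cite[(3.9)]{Mad}). In particular, every $r_k$ is finite. The rest is a classical argument on numerical sequences \cite{Chu}.

Let $\gamma\in(0,1]$ and $a=2\mu_0\sigma_f$. Choose $k_0\ge1$ such that $\mu_k\le\sigma_f/(2L_f^2)$ for $k\ge k_0$. For these $k$ we have $a/k^\gamma=2\sigma_f\mu_k\le1$, since $\sigma_f\le L_f$, and
\[
r_{k+1}\le(1-\sigma_f\mu_k)r_k+\mu_k^2\Sigma\le\max\{r_k,\ \mu_0\Sigma/\sigma_f\}.
\]
Hence $\{r_k\}$ is bounded, and \eqref{anystep} yields a constant $B$ such that
\[
r_{k+1}\le\Big(1-\frac a{k^\gamma}\Big)r_k+\frac B{k^{2\gamma}}\qquad\forall k\ge k_0 .
\]

\noindent $(i)$ Let $\gamma<1$. Enlarge $k_0$ so that $a/(2k^\gamma)\ge1/k$ for $k\ge k_0$, and set $C=\max\{2B/a,\ k_0^\gamma r_{k_0}\}$. The bound $r_k\le C/k^\gamma$ holds at $k_0$, and it passes from $k$ to $k+1$ because
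\[
r_{k+1}\le\frac C{k^\gamma}\Big(1-\frac a{2k^\gamma}\Big)\le\frac C{k^\gamma}\Big(1-\frac1k\Big)\le\frac C{(k+1)^\gamma}.
\]

\noindent $(ii)$ Let $\gamma=1$. From $1+t\le\exp(t)$ we get $(1+1/k)^a(1-a/k)\le1$, so
\[
(k+1)^ar_{k+1}\le k^ar_k+2^aB\,k^{a-2}\qquad\forall k\ge k_0.
\]
Summing shows that $k^ar_k$ is $\mathcal{O}(k^{a-1})$, $\mathcal{O}(\ln k)$ or $\mathcal{O}(1)$, according as $a>1$, $a=1$ or $a<1$.
\end{proof}

\begin{proof}[Proof of cocoercivity, following \cite{Nes}]
The convex function $\varphi=f(\cdot;\xi)-\langle\nabla f(x^*;\xi),\cdot\rangle$ is minimized at $x^*$. Its gradient is $L_f$-Lipschitz and equals $D$ at $x$. Hence
\[
\varphi(x^*)\le\varphi(x-D/L_f)\le\varphi(x)-\frac{\norm{D}^2}{2L_f}.
\]
Adding the same inequality with the roles of $x$ and $x^*$ exchanged gives $\norm{D}^2\le L_f\langle D,e\rangle$.
\end{proof}

\end{document}
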